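# When Is Pareto-Improving Data-Sharing Possible? A Characterization for Regular Price Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize when competing firms can share consumer data so that every firm gains and no consumer loses. Any number of firms set prices simultaneously for unit-demand consumers. We assume that the pooled data reveal the consumer's values, and that the equilibrium without sharing satisfies a regularity condition that includes strict best responses. Such sharing is then possible if and only if a planner who dictates prices could make every firm gain without hurting a consumer. If the firms can make side payments, it is possible if and only if the equilibrium is inefficient.

We verify regularity in two settings. The first is a covered market with finitely many data labels, full-support values known to a platform, and a strict equilibrium. There, Pareto-improving sharing exists exactly when some firm price discriminates. The second is a first-price auction with independent private values whose densities are continuous and positive on a common interval. There, it exists exactly when the bidders are asymmetric.

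## 1 Introduction

Two objections stand in the way of data sharing between competitors. Firms worry that a better-informed rival will take their customers, and regulators worry that better-informed firms will raise prices. An arrangement under which every firm earns more and no consumer is worse off answers both.

Gradwohl and Tennenholtz (2022) showed that such arrangements can exist. In a Hotelling duopoly in which each firm knows the locations of some consumers, they construct an exchange of customer lists that is Pareto-improving. Their construction uses the geometry of the line and a balance between the two firms' datasets. It leaves open the underlying question: *which markets admit Pareto-improving data-sharing?*

In this paper we answer this question for simultaneous price competition among any number of firms, under two assumptions. The first is that the pooled data reveal the consumer's values. The second is that the equilibrium without sharing is *regular*. Roughly, this means that residual demand has a density, best responses are unique, and price increases become uniformly unattractive once rivals offer their goods at cost to consumers they cannot win. Values and data are otherwise unrestricted, apart from integrability.

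The answer turns on the terms at which firms can trade customers. Suppose that a consumer pays firm $j$ a markup of 3, and would be equally happy paying firm $i$ a markup of 5. Moving her converts $j$'s profit into $i$'s at a rate of $5/3$. If the rates around a cycle of firms multiply to more than one, then a planner could make all of these firms better off at no cost to consumers.

A data-sharing mechanism is much weaker than a planner. It cannot set prices, and it cannot take away data that a firm already has. A firm that loses customers will fight to regain them, and a firm that is left with only loyal customers will raise its price. Our main result, Theorem 1, is that all these reactions can be neutralized with information alone. Whenever a planner can make every firm gain without hurting a consumer, so can a data-sharing mechanism. The theorem has three consequences.

- **Side payments.** If firms can pay one another, then every inefficient regular equilibrium can be Pareto-improved by sharing, and no efficient one can.
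- **Price discrimination.** Suppose that firms sort consumers into finitely many groups, values have full support and are known to a platform, everyone buys, and the equilibrium is strict. Then Pareto-improving sharing exists if and only if some firm charges two groups different prices (Theorem 2).
- **Auctions.** Consider a first-price auction with independent private values whose densities are continuous and positive on $[0,1]$. Unless all the distributions coincide, the bidders can exchange information so that each of them gains, while the seller's revenue never falls and rises in expectation (Theorem 3).

These are existence results, and the gains we construct may be small. We assume that data are verifiable, that firms commit to the mechanism in advance, and that they then play the equilibrium it recommends.

**Organization of the paper** After discussing related work, we set up the model in Section 2. Section 3 identifies an obstacle to Pareto improvements, and Section 4 shows that under our two assumptions it is the only obstacle. Section 5 treats the two applications. In Appendix A we show that, in smooth markets, Theorem 2 survives a small amount of noise in the platform's data. We also show that improvements can disappear when the pooled data are too coarse.

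**Related literature** The question and the welfare criterion come from Gradwohl and Tennenholtz (2022). Gradwohl and Tennenholtz (2023) obtain Pareto improvements for general Hotelling distributions when one firm holds all the data and is paid for it. In both papers personalized prices are set after uniform ones. Our prices are simultaneous, so our theorems do not formally contain theirs. Choe, Cong and Wang (2024) study sharing that benefits firms at the expense of consumers, and Colin-Mourre, Garrido-Lucero and Loiseau (2026) study mutually profitable sharing of training data.

The closest general result concerns monopoly. Following Bergemann, Brooks and Morris (2015), Haghpanah and Siegel (2023) show that a generic inefficient market served by a multiproduct monopolist has a Pareto-improving segmentation. We borrow their idea of altering a small part of the market and letting strict optimality protect the rest. Competition adds two difficulties. One firm's new customers are typically another's lost ones, so inefficiency alone is no longer enough. Moreover, even a small alteration disturbs the rivals' first-order conditions.

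For competing firms, Li (2020), Elliott, Galeotti, Koh and Li (2021), and Bergemann, Brooks and Morris (2023) design information that is optimal for consumers or for producers. Bergemann, Brooks and Morris (2017) study the range of outcomes of first-price auctions across information structures. Our use of losing offers at cost to discipline the winner comes from this line of work and from Ali, Lewis and Vasserman (2023). Chen, Shi and Zhang (2025) find that, in a duopoly with captive consumers, the consumer-optimal segmentation is sometimes a Pareto improvement. We know of no earlier characterization that protects each firm and each consumer relative to an equilibrium in which firms already hold general private data.

Finally, we follow the literature on information exchange in oligopoly (Vives, 1984; Raith, 1996) in assuming commitment and verifiable data. Dai and Merotto (2026) study unverifiable reports in linear-quadratic games. The outcomes of our mechanisms are Bayes correlated equilibria in the sense of Bergemann and Morris (2016).

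## 2 Model and Preliminaries

There are $n\ge2$ firms and a randomly drawn consumer who wants one unit. Her value for firm $i$'s good, net of its cost, is $v_i$. Prices are measured as markups and are nonnegative. A sale at price $x$ thus gives the firm $x$ and the consumer $v_i-x$.

Not buying is option $0$. It has price $p_0=0$, and either $v_0=0$ or $v_0=-\infty$. In the latter case the market is *covered*. The consumer chooses a best option, breaking ties toward the higher value and then by a fixed rule.

Firm $i$ holds a record $s_i$ about the consumer, which we call its *type*. There may also be a platform that holds a record $s_0$ and sells nothing. Records lie in standard Borel spaces, and may be correlated with each other and with $v=(v_1,\dots,v_n)$. Following Gradwohl and Tennenholtz (2020), we call the data *jointly complete* if $v$ is a function of the pooled record $(s_0,\dots,s_n)$.

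A *data-sharing mechanism* maps the pooled record, possibly at random, to a private message for each firm. Play proceeds as follows:

1. The firms commit to a mechanism.
2. A consumer arrives, and each firm sees its own record and its own message.
3. The firms simultaneously quote prices.
4. The consumer makes her choice.

We always specify a mechanism together with a Bayesian Nash equilibrium of the resulting pricing game.

The *baseline* is a fixed pure equilibrium $p_i=p_i(s_i)$ of the game without messages. We assume that every firm's $v_i$ and $p_i$ are integrable. In the baseline, let $J\in\{0,\dots,n\}$ be the consumer's choice, $u$ her utility, and $\pi_i$ the expected profit of firm $i$. Write $u'$ and $\pi_i'$ for the corresponding quantities under a mechanism. Statements about consumers and types are understood up to null sets.

**Definition 1.** A mechanism is *harmless* if $u'\ge u$ with probability one. It is *Pareto-improving* if it is harmless, lowers no firm's profit, and strictly raises either some firm's profit or expected consumer utility. It is *strongly Pareto-improving* if it is harmless and strictly raises every firm's profit as well as expected consumer utility.

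Harmlessness protects each consumer under every realization of the mechanism's randomness. Both our positive and our negative results refer to this notion.

We will use two measures of what firm $i$ can charge:
$$W_i=v_i-\max_{k\ne i}(v_k-p_k),\qquad A_i=v_i-\max_{k\ne i}v_k,$$
where the maxima include option $0$. Here $W_i$ is the consumer's willingness to pay when the rivals charge their baseline prices, and $A_i\le W_i$ is her willingness to pay when they price at cost. The positive part $W_i^+$ is integrable. If $J\ne i$, then $W_i=v_i-u\le p_i$.

For a type $s$ of firm $i$ with baseline price $p$, define
$$D(x)=\Pr(W_i\ge x\mid s),\qquad Q=D(p),\qquad T(x)=\Pr(p\le A_i<x\le W_i\mid s).$$
The function $D$ is the type's residual demand. To interpret $T$, call a consumer *safe* if $A_i\ge p_i$ for some firm $i$. She would stay with $i$ even if all its rivals priced at cost. If the rivals did price at cost for safe consumers, then the type's demand at $p$ would be unchanged, while its demand at $x>p$ would fall by $T(x)$.

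**Definition 2.** The baseline is *regular* if there is a $\theta>0$ such that every type of every firm satisfies the following conditions.

- **(R1)** The conditional distribution of $W_i$ is absolutely continuous on $(0,p]$.
- **(R2)** The price $p$ is the unique maximizer of $xD(x)$ over $x\ge0$.
- **(R3)** For all $x>p$, we have $pQ-x[D(x)-T(x)]\ge\theta(x-p)D(x)$.

With $\theta=0$, condition (R3) would hold in every equilibrium. It asks for some uniform slack once safe consumers receive offers at cost. Note that (R2) implies $p>0$ and $Q>0$. Condition (R1) then rules out ties in the baseline, so that $Q=\Pr(J=i\mid s)$.

**Example 1.** Take a covered duopoly with $v_1=s_1+\xi$ and $v_2=s_2$. Each $s_i$ is uniform on $\{-\frac12,\frac12\}$, the Hotelling location $\xi$ is uniform on $[-1,1]$, and the three are independent. Then $p_i=1+s_i/2\in\{\frac34,\frac54\}$ is a regular baseline, in which each type earns $p_i^2/2$.

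Indeed, (R1) is clear. For $x\le\frac74+s_i$ we have $D(x)\le(2+s_i-x)/2$, with equality at $p_i$. Higher prices earn at most $(\frac94+s_i)/8<p_i^2/2$. This gives (R2). Condition (R3) holds for $x\le p_i+\frac14$ because there $T(x)\ge(x-p_i)/4$. It holds for larger $x$ because there $pQ-xD(x)$ is bounded away from zero.

## 3 Warm Up: When Sharing Cannot Help

The results of this section require neither regularity nor joint completeness. They rest on one observation: under a harmless mechanism, firm $i$ can collect at most $v_i-u$ from a consumer.

**Definition 3.** Weights $\lambda\in\mathbb R^n_+\setminus\{0\}$ *support* the baseline if, for every firm $i$,
$$\lambda_i(v_i-u)\le\lambda_Jp_J\quad\text{with probability one,}\tag{1}$$
where $\lambda_0=0$.

In words, holding consumers' utilities fixed, each consumer already buys from the firm at which she generates the highest weighted profit.

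**Lemma 1.** *If $\lambda$ supports the baseline, then every harmless mechanism satisfies*
$$\sum_i\lambda_i\pi_i'+\Big(\min_{i\ge1}\lambda_i\Big)\,\mathbb E[u'-u]\le\sum_i\lambda_i\pi_i .$$
*Hence no mechanism is strongly Pareto-improving. If all the weights are positive, then no mechanism is Pareto-improving.*

**Proof.** Suppose that under the mechanism the consumer buys from $i$ at price $x=v_i-u'$. Then $\lambda_ix+\lambda_i(u'-u)=\lambda_i(v_i-u)\le\lambda_Jp_J$. If she buys nothing, then $u'=v_0\le u$, and so $u'=u$. Taking expectations gives the claim. ∎

Supporting weights can often be tested for by examining cycles. Call the baseline *contested* if every consumer buys, all prices are positive, every firm makes sales, and each of the *exchange rates*
$$r_{ij}=\operatorname*{ess\,sup}_{\{J=j\}}\ \frac{v_i-u}{p_j}\qquad(i\ne j)$$
is positive, possibly infinite. A cycle of firms $i_1,\dots,i_m$ is *profitable* if $r_{i_1i_2}r_{i_2i_3}\cdots r_{i_mi_1}>1$. In Example 1 we have $r_{12}=r_{21}=5/3$, so the two firms form a profitable cycle. The next lemma is a familiar duality, which appears for instance in fair division (Barbanel, 1999).

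**Lemma 2.** *A contested baseline has supporting weights if and only if it has no profitable cycle. All supporting weights of such a baseline are positive.*

**Proof.** Condition (1) says that $\lambda_ir_{ij}\le\lambda_j$ for all $i\ne j$, where $0\cdot\infty=0$. One positive weight therefore makes all weights positive. Multiplying the inequalities around a cycle shows that it is not profitable.

Conversely, suppose that no cycle is profitable. Then all rates are finite. Let $\lambda_j$ be the largest product of rates along a walk from firm $1$ to firm $j$. This is finite, and it satisfies $\lambda_ir_{ij}\le\lambda_j$. ∎

The next result explains why the commitment must come before the consumer arrives. When everyone buys, a mechanism that helps anyone must leave some firm worse off for some of its records.

**Proposition 1.** *Suppose that in the baseline every consumer buys and all prices are positive. If a harmless mechanism lowers no type's conditional expected profit, then it changes no type's profit and no consumer's utility.*

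**Proof.** Let $R$ be the price paid under the mechanism divided by the baseline price of the firm that makes the sale, with $R=0$ if there is no sale. A sale by $i$ takes place at price $v_i-u'\le p_i-(u'-u)$. Thus $R\le1$, with equality only if $u'=u$. Writing $\pi_i(s_i)$ and $\pi'_i(s_i)$ for conditional profits,
$$\mathbb E R=\sum_i\mathbb E\frac{\pi_i'(s_i)}{p_i(s_i)}\ge\sum_i\mathbb E\frac{\pi_i(s_i)}{p_i(s_i)}=\sum_i\Pr(J=i)=1 .$$
So equality holds throughout. ∎

## 4 General Markets

We now state the main result. The baseline is *efficient* if $v_J=\max_{0\le k\le n}v_k$ with probability one.

**Theorem 1.** *Suppose that the data are jointly complete and the baseline is regular.*

*(a) A strongly Pareto-improving mechanism exists if and only if no weights support the baseline.*

*(b) If the baseline is contested, then the following are equivalent: some mechanism is Pareto-improving; some mechanism is strongly Pareto-improving; some cycle is profitable.*

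*(c) If the baseline is inefficient, then some mechanism is strongly Pareto-improving after lump-sum payments among the firms. If it is efficient, then no mechanism is Pareto-improving, even with such payments.*

The proof compares mechanisms with a planner. A *reassignment* is a tuple $e=(e_1,\dots,e_n)$ of nonnegative measurable functions of the pooled record, such that $\sum_ie_i\le1$ and $e_i=0$ unless $0<W_i<p_i$. With probability $e_i$, the planner moves the consumer to firm $i$ at price $W_i$. Her utility is unchanged, and firm $k$'s profit changes by
$$z_k(e)=\mathbb E[e_kW_k]-\mathbb E\Big[\mathbf 1_{\{J=k\}}\,p_k\sum_ie_i\Big].$$

The key step is that every such change can be reproduced in equilibrium, up to scale and an arbitrarily small error. Below, $\|\cdot\|$ is the maximum norm.

**Proposition 2.** *Suppose that the data are jointly complete and the baseline is regular. Let $e$ be a reassignment, and let $0<\gamma<\|z(e)\|$. Then there are a number $t>0$ and a harmless mechanism that strictly raises expected consumer utility and satisfies*
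$$\Big\|\frac{\pi'-\pi}{t}-z(e)\Big\|<\gamma .$$

We prove the proposition in Sections 4.1–4.3, after deriving the theorem from it.

**Proof of Theorem 1.** For any $\lambda\ge0$,
$$\lambda\cdot z(e)=\sum_i\mathbb E\big[e_i(\lambda_iW_i-\lambda_Jp_J)\big].$$
Suppose that (1) fails for some $i$. On the event where it fails we have $J\ne i$ and $0<W_i<p_i$. Taking $e_i$ to be the indicator of this event, and the other coordinates to be zero, gives a reassignment with $\lambda\cdot z(e)>0$.

For (a), necessity is Lemma 1. For sufficiency, note that the set $Z$ of all vectors $z(e)$ is convex and contains $0$. If it were disjoint from the open positive orthant, then the separating hyperplane theorem would give a nonzero $\lambda\ge0$ with $\lambda\cdot z\le0$ on $Z$. By the previous paragraph, this $\lambda$ would support the baseline. So if no weights support the baseline, some $z(e)$ is positive in every coordinate. Apply Proposition 2 with $\gamma<\min_kz_k(e)$.

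Part (b) follows from (a) and Lemmas 1 and 2.

For (c), we have $p_J=v_J-u$ and $v_0\le u\le v_J$. Hence equal weights support the baseline exactly when it is efficient, and in that case Lemma 1 applies. Otherwise some reassignment has $\sum_kz_k(e)>0$. Proposition 2 then gives a harmless mechanism that strictly raises both total profit and expected consumer utility, and the firms can split the added profit. ∎

### 4.1 The Mechanism

For some intuition, suppose that we occasionally *refer* a consumer to firm $i$ by privately suggesting a price just below $W_i$. If the suggestion is accurate enough, then $i$ follows it. But the firm that loses the consumer now has fewer customers to protect and some to win back, and so it wants to cut its price.

We remove this temptation by *publishing* the values of a small fraction of the consumers whom a firm narrowly fails to win. They are then priced separately, so a small price cut attracts fewer buyers. Publication has a side effect. One firm's near misses are another's marginal customers, and the latter firm now wants to raise its price. We prevent this by telling firms when a consumer is safe with a rival, so that they price at cost.

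This last message costs nothing. Publication is costly, but the band of near misses can be made arbitrarily thin, and its cost is then negligible next to the gains from referrals. We now make this precise.

**Near misses.** For $0<\kappa<1/2$ and a type $s$, let
$$x_\kappa(s)=\min\{x\in[0,p]:xD(x)\ge(1-2\kappa)pQ\}.$$
By (R1), $xD(x)$ is continuous on $[0,p]$. So $x_\kappa$ is well defined, measurable and positive. By (R2), it increases to $p$ as $\kappa\downarrow0$. The event
$$B_\kappa=\{x_\kappa(s_i)\le W_i<p_i\text{ for some firm }i\}$$
therefore decreases to a null set as $\kappa\downarrow0$.

**Types that may lose consumers.** Given $P>0$ and $\kappa_0\in(0,1/2)$, call a type $s$ of firm $j$ *eligible* if
$$p_j(s)\le P\qquad\text{and}\qquad\Pr(B_{\kappa_0}\mid J=j,\ s_j=s)\le\tfrac12 .$$
Almost every type becomes eligible as $P\to\infty$ and $\kappa_0\to0$. Modify $e$ by setting it to zero for consumers who buy from an ineligible type. By dominated convergence, we can fix $P$ and $\kappa_0$ so that this changes $z(e)$ by less than $\gamma/3$. From now on, $e$ denotes the modified reassignment.

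**Referral prices.** For a type $s$ of firm $i$, define the measure
$$\nu_s(I)=\mathbb E[e_i\mathbf 1_{\{W_i\in I\}}\mid s_i=s].$$
It is concentrated on $(0,p)$, and by (R1) it has a density $g_s$. Given $h>0$, call a price $q>0$ *admissible* for $s$ if
$$(q+\delta)\,\nu_s[q+\delta,q+h]\le q\,\nu_s[q,q+h]\qquad\text{for all }\delta\in[0,h].\tag{2}$$
By continuity it suffices to check rational $\delta$, so admissibility is a measurable property.

A *referral attempt* selects firm $i$ with probability $e_i$, and selects no firm with the remaining probability. It then draws $U$ independently and uniformly from $[0,1]$, and sets $q=W_i-hU$. The attempt *succeeds* if $q$ is admissible for $s_i$. Let $z^h$ be the change in expected profits that would result from making an attempt for every consumer and, upon success, moving her to $i$ at price $q$.

**Lemma 3.** *As $h\to0$, we have $z^h\to z(e)$.*

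**Proof.** Fix $s$. By Lebesgue's differentiation theorem, for almost every $q$ with $g=g_s(q)>0$ there is an $h_0>0$ such that
$$g\delta/2\le\nu_s[q,q+\delta]\le2g\delta\qquad\text{for all }\delta\le h_0.$$
If $h\le\min\{h_0,q/4\}$ and $\delta\le h$, then
$$\delta\,\nu_s[q+\delta,q+h]\le2gh\delta\le qg\delta/2\le q\,\nu_s[q,q+\delta].$$
This is equivalent to (2), so $q$ is admissible for all small $h$.

Conditional on $s_i=s$, the probability that $i$ is selected is $\int g_s$. The probability that $i$ is selected and the attempt succeeds is
$$\int\frac{\nu_s[q,q+h]}{h}\,\mathbf 1_{\{q\text{ admissible}\}}\,dq .$$
By Fatou's lemma, the lower limit of this integral is at least $\int g_s$. Hence the probability that a firm is selected and the attempt fails tends to zero. Since $|q-W_i|\le h$, and since all $W_k^+$ and $p_k$ are integrable, the claim follows. ∎

Fix $h$ with $\|z^h-z(e)\|<\gamma/3$, and set $\varepsilon=h/(2(h+P))$. Finally, choose $\kappa\in(0,\kappa_0]$ so small that
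$$(1-2\kappa)(1+\theta)\ge1\qquad\text{and}\qquad\mathbb E[W_k^+\mathbf 1_{B_\kappa}]<\varepsilon\gamma/3\ \text{ for every firm }k.\tag{3}$$

**The rules.** Independently of the consumer, the mechanism enters *publication mode* with probability $\kappa$, *referral mode* with probability $\kappa\varepsilon$, and neither mode otherwise.

1. If the consumer is safe, then regardless of the mode every firm other than $J$ is told "lost," and charges $0$.
2. In publication mode, if $B_\kappa$ occurs, then all firms are told $v$. Each firm $k$ charges $A_k^+$.
3. In referral mode, a referral attempt is made. If it succeeds, then the selected firm alone is told $q$, and charges $q$.

A firm that receives no message is *silent*, and charges its baseline price.

By joint completeness, these rules can be carried out from the pooled record. At most one of them sends messages. Indeed, a safe consumer has $v_k\le u$ for all $k\ne J$, whereas rules 2 and 3 require a firm $i\ne J$ with $v_i-u=W_i>0$.

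### 4.2 Incentives

**Lemma 4.** *The prescribed prices form a Bayesian Nash equilibrium.*

**Proof.** We begin with firms that receive a message.

A firm $k$ that is told "lost" knows that a rival offers utility $u\ge v_k$. It earns zero at every price.

If $v$ is published, then the prices $A_k^+$ are the usual Bertrand equilibrium. A firm with $A_k>0$ sells, by the tie-breaking rule, and cannot sell at a higher price. Every other firm $m$ faces a competing option worth at least $v_m$.

Suppose that type $s$ of firm $i$ is told $q$. Its rivals are silent, so the consumer's willingness to pay is $W_i$. The joint distribution of $(W_i,q)$ is proportional to
$$\mathbf 1_{\{q\le w\le q+h\}}\,\mathbf 1_{\{q\text{ admissible}\}}\ \nu_s(dw)\,dq .$$
The firm's posterior on $W_i$ is therefore $\nu_s$ conditioned on $[q,q+h]$. The price $q$ sells with probability one, and by (2) no higher price does better.

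It remains to consider a silent type $s$ of firm $i$. Below, all probabilities are conditional on $s_i=s$. Revenues are counted on the event that $i$ is silent, without dividing by the probability of that event. Whenever $i$ is silent, its rivals charge at most their baseline prices, so the consumer's willingness to pay is at most $W_i$.

Call the consumers with $J=i$ the firm's *own*. Let $\mu=\Pr(B_\kappa\mid J=i,s)$. Let $\beta=\kappa\varepsilon$ if $s$ is eligible, and $\beta=0$ otherwise. An own consumer buys from the silent firm at price $p$ unless she is published or referred, and no other consumer does. The probability $Q'$ of such a sale thus satisfies
$$Q'\ge(1-\kappa\mu-\beta)Q\ge(1-2\kappa)Q .\tag{4}$$
There are three kinds of deviations $x$.

*Large cuts: $x<x_\kappa(s)$.* The revenue is at most $xD(x)<(1-2\kappa)pQ\le pQ'$.

*Small cuts: $x=p-\delta\in[x_\kappa(s),p)$.* The cut loses $\delta Q'$ on existing sales, and it can attract two groups of new buyers.

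The first group consists of consumers with $x\le W_i<p$. They have probability $N=D(x)-Q$, and optimality of the baseline price gives $xN\le\delta Q$. All of them lie in $B_\kappa$, so for each of them the firm is silent with probability at most $1-\kappa$.

The second group consists of own consumers who were referred to a rival. Such a consumer is offered utility $u+hU$ by the rival, and $u+\delta$ by firm $i$. She returns only if $U\le\delta/h$. This group therefore has probability at most $\beta Q\delta/h$.

By (4), the gain from the cut is at most
$$(1-\kappa)\delta Q+\frac{p\beta Q\delta}{h}-(1-\kappa\mu-\beta)\delta Q=\delta Q\Big[\beta\Big(1+\frac ph\Big)-\kappa(1-\mu)\Big].$$
If $s$ is ineligible, then $\beta=0$. If $s$ is eligible, then $\beta(1+p/h)\le\kappa/2$, and $\mu\le1/2$ because $B_\kappa\subseteq B_{\kappa_0}$. In both cases the gain is nonpositive.

*Increases: $x>p$.* A consumer who buys at $x$ has $W_i\ge x$. By rule 1, she cannot have $p\le A_i<x$. The consumers who meet these two requirements are own consumers, and they have probability $K=D(x)-T(x)$.

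The remaining own consumers have probability $Q-K$. None of them buys at $x$, and each would have bought from the silent firm at $p$ with probability at least $1-2\kappa$. The gain is therefore at most
$$(x-p)K-(1-2\kappa)\,p\,(Q-K).$$
By (R3) and $D(x)\ge K$, we have $p(Q-K)\ge(1+\theta)(x-p)K$. By (3), the gain is nonpositive. ∎

### 4.3 Profits and Consumer Welfare

**Proof of Proposition 2.** Consider the mechanism above, with the equilibrium of Lemma 4.

We first check that it is harmless. Under rule 1, the consumer still buys from $J$ at price $p_J$. Under rule 2, she obtains at least the second-highest of $v_0,\dots,v_n$. This is at least $u$, since $v_J\ge u$ and, on $B_\kappa$, some $i\ne J$ has $v_i>u$. After a successful referral, she obtains $u+hU>u$.

Next we compute profits. Rule 1 does not change them, and rule 3 changes them by exactly $\kappa\varepsilon z^h$. For a published consumer, both the old and the new revenue of firm $k$ lie in $[0,W_k^+]$. By (3), rule 2 thus changes each profit by less than $\kappa\varepsilon\gamma/3$.

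Take $t=\kappa\varepsilon$. The errors from modifying $e$, from passing to $z^h$, and from publication add up to less than $\gamma$. Finally, $z^h\ne0$, because the original vector $z(e)$ has norm greater than $\gamma$. So referrals succeed with positive probability, and expected consumer utility strictly rises. ∎

### 4.4 An Irregular Baseline

The regularity assumption cannot simply be deleted from Theorem 1. The following example is an asymmetric version of the model of sales of Varian (1980).

**Example 2.** Let $v_0=0$, and let $(v_1,v_2)$ equal $(3,0)$, $(0,2)$ and $(3,2)$ with probabilities $\frac12$, $\frac14$ and $\frac14$. A platform knows $v$. The records $s_1,s_2\in[0,1]$ are independent of each other and of $v$, with distribution functions $s/(2-s)$ and $2s/(3-s)$, respectively.

The prices $p_1=3-s_1$ and $p_2=2-s_2$ form an equilibrium. Firm 1 earns $3/2$ at every price in $[2,3]$, firm 2 earns $1/2$ at every price in $[1,2]$, and other prices earn less. Consumers with values $(3,2)$ and $s_1\approx s_2$ give $r_{12}\ge2$ and $r_{21}\ge2/3$. The cycle is profitable, and so no weights support the baseline.

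However, under any mechanism each type can secure its baseline profit, up to an arbitrarily small error, by charging just under $3$ (firm 1) or just under $2$ (firm 2). By Proposition 1, no harmless mechanism changes anyone's payoff.

## 5 Two Applications

### 5.1 Coarse Data and a Platform

Suppose that each firm has finitely many types, and that every profile $\ell=(\ell_1,\dots,\ell_n)$ of types has positive probability. Given each profile, $v$ has a continuous and strictly positive density $f_\ell$ on $\mathbb R^n$, as in logit and probit models. We call this a *market with labels*. A firm *price discriminates* if two of its types charge different baseline prices.

**Theorem 2.** *Consider a market with labels in which a platform knows $v$ and every type has a unique best response in the baseline.*

*(a) Suppose that the market is covered. If some firm price discriminates, then a strongly Pareto-improving mechanism exists. If none does, then no mechanism is Pareto-improving.*

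*(b) If $v_0=0$, then a strongly Pareto-improving mechanism always exists.*

The intuition for (a) is that a firm with a single price values all its customers equally, so a swap of customers cannot benefit everyone. A firm with two prices is willing to give up several low-price customers in exchange for fewer high-price ones, and its rivals gain volume.

**Proof.** We first verify regularity. Condition (R1) holds because $v$ has a density, and (R2) is assumed. For (R3), fix a type of firm $i$ and a rival $k$. Let $\delta_0>0$ be the minimum of $1$ and all baseline prices.

For $p<x\le p+\delta_0$, consider consumers with $v_k\in[1,2]$, with all other rivals' values in $[0,1]$, and with $v_i-v_k\in[p,x)$. They satisfy $A_i=v_i-v_k$ and $W_i\ge A_i+\delta_0\ge x$. This set has volume $x-p$ and lies in a fixed compact set. Hence $T(x)\ge c(x-p)$ for some $c>0$, which gives (R3) in this range.

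For $x\ge p+\delta_0$, the loss $pQ-xD(x)$ is bounded away from zero. This is because $xD(x)$ is continuous, vanishes at infinity, and is maximized only at $p$. Since $(x-p)D(x)\le pQ$, condition (R3) holds here too. There are finitely many types, so one $\theta$ serves for all.

Now suppose that the market is covered. By full support, for every profile and all $i\ne j$, firm $j$ has customers with $W_i$ arbitrarily close to $p_i$. Thus
$$r_{ij}=\frac{\max_sp_i(s)}{\min_sp_j(s)} .$$
If no firm price discriminates, then every cycle has product $1$. If firm $i$ does, then $r_{ij}r_{ji}>1$ for every $j\ne i$. Theorem 1(b) now gives (a).

If $v_0=0$, then for each $i$ there is a positive mass of non-buyers with $v_i>0$. Condition (1) forces $\lambda_i=0$ for every $i$. So there are no supporting weights, and Theorem 1(a) gives (b). ∎

### 5.2 Private Values and First-Price Auctions

We next consider a setting without a platform, in which each firm knows only the surplus that it can generate itself. That is, $s_i=v_i$ and $v_0=0$, and the data are jointly complete. Assume that the $v_i$ are independent, with distribution functions $F_i$ that have continuous and strictly positive densities on $[0,1]$.

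Quoting the price $p_i$ is the same as bidding the utility $b_i=v_i-p_i$. The game is therefore a first-price auction. The firms are the bidders, the consumer is the seller, and $u$ is the revenue.

We use the following result of Lebrun (1999). Under these assumptions an equilibrium exists, and every equilibrium is pure, with a common highest bid $\bar b<1$. The inverse bid functions $\varphi_i$ are increasing bijections from $[0,\bar b]$ to $[0,1]$. On $(0,\bar b]$ they are differentiable and satisfy $\varphi_i(b)>b$, and the bid distributions $H_i=F_i\circ\varphi_i$ satisfy
$$\sum_{k\ne i}\frac{H_k'(b)}{H_k(b)}=\frac1{\varphi_i(b)-b}.\tag{5}$$

**Theorem 3.** *Take any equilibrium of this auction as the baseline. If the $F_i$ are not all equal, then there is a strongly Pareto-improving mechanism. That is, every bidder's expected payoff strictly rises, revenue falls with probability zero, and expected revenue strictly rises. If the $F_i$ are all equal, then no mechanism is Pareto-improving.*

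The idea is that supporting weights force the profit margins of tied bidders to be in a fixed ratio. At the highest bid this ratio is one, and so all bidders must bid alike.

**Proof.** Choose $M\ge1$ so that all densities lie in $[1/M,M]$. Below, $c$, $c'$ and $C$ are positive constants that do not depend on the type.

*Bounds on bids.* Subtracting two instances of (5) gives
$$\Big(\ln\frac{H_i}{H_k}\Big)'=\frac1{\varphi_k-b}-\frac1{\varphi_i-b}.\tag{6}$$
Wherever $H_i/H_k>M^2$ we have $\varphi_i>\varphi_k$, so the ratio is increasing there. Since the ratio equals $1$ at $\bar b$, it never exceeds $M^2$. Hence the probability $y_i(w)$ that bidder $i$ wins with value $w$ lies between two constant multiples of $w^{n-1}$.

Choose $\alpha\in(0,1)$ such that $y_i(\alpha w)\le y_i(w)/2$ for all $i$ and $w$. Type $\alpha w$ does not gain by imitating type $w$, so
$$(\alpha w-b_i(w))\,y_i(w)\le\alpha w\,y_i(\alpha w)\le\alpha w\,y_i(w)/2 .$$
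This gives $b_i(w)\ge\alpha w/2$.

On the other hand, the bid $w/2$ wins whenever all rival values are below $w/2$. Therefore $(w-b_i(w))\,y_i(w)\ge(w/2)(w/(2M))^{n-1}$, and $w-b_i(w)$ is at least a constant multiple of $w$. Altogether, for some $c\le1$ and $C$,
$$(1+c)\,b\le\varphi_i(b)\le Cb .\tag{7}$$

*Regularity.* Fix a type $w\in(0,1)$ of bidder $i$, with bid $b$ and price $p=w-b$. Let $G=\prod_{k\ne i}H_k$, so that $D(w-a)=G(a)$. By (5), $G$ is continuously differentiable on $(0,\bar b]$, which gives (R1).

For $0<a<\min\{w,\bar b\}$, the logarithmic derivative of $(w-a)G(a)$ is $1/(\varphi_i(a)-a)-1/(w-a)$. It is positive for $a<b$ and negative for $a>b$. Bids above $\bar b$ are worse than $\bar b$, and bids $a\le0$ earn nothing. This gives (R2).

For (R3), let $x=w-a$ with $a<b$. If $a\le0$, then $D(x)=0$ and there is nothing to prove. Otherwise, set $a'=\min\{b,(1+c)a\}$. If the highest rival value lies in $(a,a']$, then $p\le A_i<x$. By (7), all rival bids are then at most $a$, so that $W_i\ge x$. Thus
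$$T(x)\ge M^{1-n}(a'-a)\,a^{n-2}\ge cM^{1-n}\,\frac{b-a}{b}\,a^{n-1}.$$
By (7) we also have $D(x)\le(MCa)^{n-1}$ and $x\ge p\ge cb$. Since $b-a=x-p$, we obtain $xT(x)\ge c'(x-p)D(x)$. Together with $xD(x)\le pQ$, this gives (R3).

*Weights.* Suppose that $\lambda$ supports the baseline, and fix $b\in(0,\bar b)$ and $i\ne j$. With positive probability, $j$ wins while both $i$ and $j$ bid arbitrarily close to $b$. So (1) gives $\lambda_i(\varphi_i(b)-b)\le\lambda_j(\varphi_j(b)-b)$. Exchanging $i$ and $j$ shows that equality holds.

Letting $b\to\bar b$ shows that all the weights are equal, and hence positive. It follows that all the $\varphi_i$ coincide. By (6) all the $H_i$ coincide, and therefore so do the $F_i$. Thus, if the $F_i$ are not all equal, no weights support the baseline, and Theorem 1(a) applies.

If the $F_i$ are all equal, then $H_i>H_k$ implies $\varphi_i>\varphi_k$. The argument following (6) now shows that $H_i/H_k\le1$ for all $i$ and $k$. The equilibrium is therefore symmetric and efficient, and Theorem 1(c) applies. ∎

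## 6 Conclusion

With jointly complete data and a regular equilibrium, firms' pricing incentives may limit the size of a Pareto improvement, but they do not affect whether all firms can gain. That depends only on the markups the firms earn, and on those their rivals could earn from the same consumers.

For regulation, the results suggest attention to the form of an exchange as well as to its content. Our mechanisms pool all the data, but disclose it selectively and mostly in private. Two questions remain open: how large the best Pareto improvement is, and what can be achieved when firms may misreport their records.

# Appendix

## A Robustness: Noisy Data

Some precision in the pooled data is needed. In Example 1, Theorem 1 gives a strong Pareto improvement if a platform knows $\xi$. The conclusion fails if nobody does.

**Proposition 3.** *In Example 1, if the pooled record is only $(s_1,s_2)$, then no mechanism is Pareto-improving.*

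**Proof.** Prices are independent of $\xi$. So whatever a firm learns, its demand is $\frac12$-Lipschitz in its own price. If it optimally charges $x$ and sells with probability $d$, then $(x+\delta)(d-\delta/2)\le xd$ for all $\delta>0$, and hence $d\le x/2$.

If $d>0$, then harmlessness requires $x\le p_i$. The firm's profit is thus at most its baseline profit $p_i^2/2$, with equality only if $x=p_i$. So if no firm loses, then no price changes. ∎

Exact knowledge of the values is not needed, however. Consider a covered market with labels in which the platform sees only $y=v+\sigma\zeta$, where $\zeta$ is an independent standard normal vector. We make two smoothness assumptions. First, each $f_\ell$ is continuously differentiable, and both it and its gradient are bounded. Second, for some $c_0>0$, every type satisfies
$$pQ-xD(x)\ge c_0\min\{(x-p)^2,1\}\qquad\text{for all }x\ge0.\tag{8}$$

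**Theorem 4.** *Under these assumptions, if some firm price discriminates, then for every sufficiently small $\sigma>0$ there is a strongly Pareto-improving mechanism. Under this mechanism no price ever rises, and every consumer's expected utility strictly rises. If no firm price discriminates, then for every $\sigma$ no mechanism is Pareto-improving.*

The mechanism of Section 4 relies on exact values, so we use a different one. It invites one firm at a time to offer a discount. We combine three kinds of invitations so that their effects on all first-order conditions cancel exactly.

**Proof.** If no firm price discriminates, then the weights $\lambda_i=1/p_i$ support the baseline, and Lemma 1 applies. Assume from now on that some firm does.

*Coupons.* A *coupon* $c=(i,j,\ell,g)$ consists of two distinct firms $i$ and $j$, a type profile $\ell$, and a nonzero continuous function $g\ge0$ with compact support in $(0,\infty)$. Write $p_k=p_k(\ell_k)$. Choose a continuous, compactly supported probability density $\psi$ for $v_{-i}$, on whose support $v_k\le v_j-p_j$ for all firms $k\ne i,j$. Set
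$$\rho_c(v)=g(v_i-v_j+p_j)\,\psi(v_{-i}),\qquad\chi_c=\frac{\rho_c}{\Pr(\ell)f_\ell}.$$
Under $\rho_c$ only firms $i$ and $j$ compete for the consumer, and $W_i$ has density $g$.

Take finitely many coupons, with intensities $a_c\ge0$. When the profile is $\ell$, the mechanism issues each coupon $c$ belonging to $\ell$ with probability $\kappa a_c\chi_c(y)$. It issues at most one coupon, which is feasible for small $\kappa>0$. Only firm $i$ is told that $c$ was issued.

The consumers who trigger $c$ have density $\kappa a_c\rho_c^\sigma$, where
$$\rho_c^\sigma(v)=\Pr(\ell)f_\ell(v)\,\mathbb E\chi_c(v+\sigma\zeta).$$
Firm $i$ charges a price $q_c$ that is optimal against this population and its rivals' baseline prices. We choose $q_c$ independently of $\kappa$ and the intensities. Silent firms charge their baseline prices.

*Continuity.* As $\sigma\to0$, the function $\rho^\sigma_c$ converges uniformly to $\rho_c$. For $\sigma\le1$ it is bounded by a fixed multiple of $e^{-\|v\|}$. For each fixed $\sigma>0$, its gradient is also bounded by a multiple of $e^{-\|v\|}$.

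Firm $k$'s demand from this population at price $x$ has derivative
$$-\int\rho_c^\sigma\big(x+u_{-k},\,v_{-k}\big)\,dv_{-k},$$
where the first argument is the $k$th coordinate and $u_{-k}$ is the highest utility offered by a rival. By dominated convergence, these demands and their derivatives are jointly continuous in all prices and in $\sigma\in[0,1]$. For $\sigma>0$ they have bounded second derivatives in $x$.

Revenues vanish as $x\to\infty$, uniformly in $\sigma\le1$. Hence optimal coupon prices exist and stay bounded as $\sigma\to0$, and their limit points are optimal at $\sigma=0$.

*A sufficient condition.* Let $z_c\in\mathbb R^n$ be the change in profits per unit of $\kappa a_c$. For a type $\tau$ of any firm, the revenue from charging $x$ when silent is
$$\Pr(\tau)\,xD(x)+\kappa\sum_ca_cR_{c,\tau}(x),$$
where $R_{c,\tau}$ is bounded and does not depend on $\kappa$ or the intensities. For the firm that receives $c$, the term $R_{c,\tau}$ accounts for the removal of these consumers from its silent demand. For the other firms, it accounts for the change from $p_i$ to $q_c$.

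Let $m_{c,\tau}$ be the derivative of $R_{c,\tau}$ at $\tau$'s baseline price, and let $m_c$ be the vector of these slopes. Suppose that, for some $\sigma>0$, every coupon has $q_c<p_i$ and
$$\sum_ca_cm_c=0,\qquad\sum_ca_cz_c\text{ is positive in every coordinate.}\tag{9}$$
Then $\sum_ca_c[R_{c,\tau}(x)-R_{c,\tau}(p)]$ is at most a constant times $\min\{(x-p)^2,1\}$. By (8), the baseline prices remain optimal for silent firms when $\kappa$ is small. The resulting mechanism raises every firm's profit and raises no price. It remains to arrange (9).

*Three kinds of coupons.* Let $\sigma=0$, write $q=q_c$, and let $\Gamma(x)=\int_x^\infty g$. The price $q$ maximizes $x\Gamma(x)$, so $g(q)=\Gamma(q)/q$. Near the baseline prices,
$$R_{c,\ell_i}(x)=-x\Gamma(x),\qquad R_{c,\ell_j}(x)=x\big[\Gamma(p_i+p_j-x)-\Gamma(q+p_j-x)\big].$$
The only entries of $z_c$ and $m_c$ that can be nonzero are therefore
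$$z_{c,i}=q\Gamma(q)-p_i\Gamma(p_i),\qquad z_{c,j}=-p_j[\Gamma(q)-\Gamma(p_i)],$$
$$m_{c,\ell_i}=p_ig(p_i)-\Gamma(p_i),\qquad m_{c,\ell_j}=p_j\Big[g(p_i)-\frac{\Gamma(q)}q\Big]-[\Gamma(q)-\Gamma(p_i)].$$

For small $\eta>0$ we use the following choices of $g$.

- A *trade* coupon has mass $1$ on $[p_i-2\eta,p_i-\eta]$. Then $q$ lies in this interval and $q\Gamma(q)\ge p_i-2\eta$, so $\Gamma(q)\to1$ as $\eta\to0$.
- A *threat* coupon has mass $\eta$ on $[\eta,\eta+\eta^2]$. Then $q$ lies in this interval and $q\Gamma(q)\ge\eta^2$, so $\Gamma(q)/q\to1$.
- A *clearing* coupon has mass $\eta$ on $[p_i/3,p_i/2]$, plus a bump that is supported within $\eta^2$ of $p_i$ and has maximum $g(p_i)=1$. Prices above $p_i/2$ earn $O(\eta^2)$, so $q\in[p_i/3,p_i/2]$.

In each case $q<p_i$. As $\eta\to0$, whichever optimal prices are chosen, the entries converge to the following limits.

| Coupon | $z_{c,i}$ | $z_{c,j}$ | $m_{c,\ell_i}$ | $m_{c,\ell_j}$ |
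|---|---|---|---|---|
| Trade | $p_i$ | $-p_j$ | $0$ | $-1-p_j/p_i$ |
| Threat | $0$ | $0$ | $0$ | $-p_j$ |
| Clearing | $0$ | $0$ | $p_i$ | $p_j$ |

*Choosing intensities.* Use a trade coupon and a clearing coupon for every $(i,j,\ell)$. For each type $\tau$, also use one threat coupon with $\ell_j=\tau$. We first solve (9) for the limiting values in the table.

Some nonnegative combination of trade coupons raises every firm's profit. Otherwise, separation would give a nonzero $\lambda\ge0$ with $\lambda_ip_i(\ell_i)\le\lambda_jp_j(\ell_j)$ for all $i\ne j$ and all $\ell$. All these inequalities would then be equalities, and no firm would price discriminate. Fix such a combination.

Next, give all clearing coupons a common positive intensity, large enough that the combined slope of the trade and clearing coupons is positive for every type. The slopes of the threat coupons form a diagonal matrix with negative diagonal entries. So there are positive threat intensities that bring every total slope to zero. In the limit, neither clearing nor threat coupons affect profits, and so (9) holds.

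Finally, take $\eta$ small, and then take $\sigma$ small. All the vectors $z_c$ and $m_c$ are then as close as we like to the values in the table, and $q_c<p_i$ still holds. The matrix of threat slopes remains invertible. A small adjustment of the threat intensities therefore restores the equality in (9), while keeping these intensities and all the profit gains positive.

For every $v$ and $\ell$, the consumer's baseline seller receives a clearing coupon with positive probability, because the noise has full support. That seller then lowers its price. Hence every consumer strictly gains in expectation. ∎
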